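\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{The best ordering in error bounds for linear complementarity problems for $B$-matrices, and a sharp converse of Price's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bounds of Li and Li and of Li, Gan and Yang for the linear complementarity problem with a $B$-matrix $M=B^++C$ depend on how the unknowns are numbered. We ask how small renumbering can make them. The answer rests on a converse of Price's determinant inequality: every strictly diagonally dominant $M$-matrix $A$ of order $n$ can be reordered, in $O(n^3)$ operations, so that $\prod_i\big(a_{ii}-\sum_{j>i}|a_{ij}|\big)\ge \frac{n!}{n^n}\det A$. The constant is best possible for every $n$. When $B^+$ has unit diagonal, it follows that the smallest value of each error bound is within a factor $ne^n$ of $(n-1)/\det B^+$, and that an ordering within this factor of the best can be found in cubic time. For some $c>1$, finding one within a factor $c^n$ is NP-hard.
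\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $M=[m_{ij}]\in R^{n\times n}$ and $q\in R^n$, where $n\ge2$, and put $N=\{1,\ldots,n\}$. The linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
\[x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.\]
Its theory and applications are treated in \cite{Co}. If all principal minors of $M$ are positive, there is exactly one solution $x^*$, and Chen and Xiang \cite{CX} proved that every $x\in R^n$ satisfies
\[\|x-x^*\|_\infty\le\kappa(M)\,\|\min\{x,Mx+q\}\|_\infty,\]
where
\[\kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty,\qquad D={\rm diag}(d_i).\]

Explicit estimates of $\kappa(M)$ are known for the $B$-matrices of Pe\~na \cite{Pe}. Write
\begin{equation}\label{dec}
M=B^++C,\qquad B^+=[b_{ij}]=[m_{ij}-r_i^+],\qquad r_i^+=\max\{0,m_{ij}:j\ne i\}.
\end{equation}
Then $M$ is a $B$-matrix exactly when $B^+$ is a strictly diagonally dominant ($SDD$) $M$-matrix. The first estimate for this class is due to Garc\'{\i}a-Esnaola and Pe\~na.

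\begin{thm}\emph{\cite[Theorem 2.2]{Ga}}\label{thGP}
If $M$ is a $B$-matrix, then
\[\kappa(M)\le\frac{n-1}{\min\{\beta,1\}},\qquad\text{where}\quad \beta=\min_{i\in N}\Big(b_{ii}-\sum_{j\ne i}|b_{ij}|\Big).\]
\end{thm}

A single barely dominant row makes this estimate large. Later bounds try to avoid this by subtracting only the entries to the right of the diagonal. For an $SDD$ $M$-matrix $A=[a_{ij}]$, put
\[l_i(A)=\max_{k\ge i}\frac1{a_{kk}}\sum_{j\ge i,\ j\ne k}|a_{kj}|,\]
\[\tilde\beta_i(A)=a_{ii}-\sum_{j>i}|a_{ij}|,\qquad
\bar\beta_i(A)=a_{ii}-l_i(A)\sum_{j>i}|a_{ij}|.\]
The bound $\tilde\Gamma$ below was found by Li and Li, and the sharper bound $\bar\Gamma$ by Li, Gan and Yang.

\begin{thm}\emph{\cite{LL2,LGY}}\label{thLGY}
If $M$ is a $B$-matrix, then $\kappa(M)\le\bar\Gamma(M)\le\tilde\Gamma(M)$, where
\[\bar\Gamma(M)=\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}\prod_{j<i}\frac{b_{jj}}{\bar\beta_j},\qquad
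\tilde\Gamma(M)=\sum_{i=1}^n\frac{n-1}{\min\{\tilde\beta_i,1\}}\prod_{j<i}\frac{b_{jj}}{\tilde\beta_j},\]
$\bar\beta_i=\bar\beta_i(B^+)$, $\tilde\beta_i=\tilde\beta_i(B^+)$, and empty products equal $1$.
\end{thm}

Two other bounds have the same form. The one in \cite{LL1} lies between $\bar\Gamma$ and $\tilde\Gamma$, as shown in \cite{LGY}. The later one of Gao and Li \cite{GL} is at most $\bar\Gamma$ and has the same last summand.

An \emph{ordering} is a list $\sigma=(\sigma(1),\ldots,\sigma(n))$ of the indices, and we write $M_\sigma=[m_{\sigma(i)\sigma(j)}]$. Since $\kappa(M_\sigma)=\kappa(M)$, each of these formulas gives $n!$ estimates of the same number. Their ratios can be arbitrarily large, already for the test matrices of \cite{LL1,LGY,GL}; see Example \ref{ex1}. So it is natural to ask how small the best estimate is, and whether a good ordering can be found efficiently.

The question leads to the products
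\[\tilde P(A)=\prod_{i=1}^n\tilde\beta_i(A),\qquad \bar P(A)=\prod_{i=1}^n\bar\beta_i(A).\]
Price \cite{Pr} proved in 1951 that $\tilde P(A)\le\det A$. This was refined by Ostrowski \cite{Os} and many others (see \cite{LHL}), and upper bounds for $\det A$ were studied in \cite{ES}. We have found no earlier result on how close the best ordering brings $\tilde P$ to the determinant. The matrix-tree theorem easily gives $\det A\le n!\max_\sigma\tilde P(A_\sigma)$, because each rooted tree is compatible with some ordering. The closest work on the optimization problem is by Borsik and Madarasi \cite{BM}, who optimize separable functions of the indegrees over the acyclic orientations of an undirected graph. If $A-I$ is the Laplacian of the graph, then $\log\tilde P(A_\sigma)$ is such a function. They prove that exact optimization is NP-hard, and give constant-factor approximations for logarithmic objectives.

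In this paper we prove that every $SDD$ $M$-matrix satisfies
\[\det A\le\frac{n^n}{n!}\,\max_\sigma\tilde P(A_\sigma),\]
that the constant $n^n/n!<e^n$ is optimal, and that a suitable ordering can be computed in $O(n^3)$ operations (Theorem \ref{main}). We also find the optimal exponential rate for each value of $l_1(A)$ (Theorem \ref{thrho}). These results tie the best value of all four error bounds to $\det B^+$ (Theorem \ref{thLCP}). Finally, we show that an exponential loss is unavoidable in polynomial time unless P${}={}$NP (Theorem \ref{thhard}).

The constant is that of van der Waerden's inequality for permanents. It arises here as $\prod_{m<n}(1+1/m)^m$, as it does in Gurvits's proof \cite{Gu} of that inequality. Our induction step is different and uses no stable polynomials.

\section{Main results}

A real square matrix is an $SDD$ $M$-matrix if and only if its off-diagonal entries are nonpositive and its row sums are positive. Such a matrix has a positive determinant and a nonnegative inverse, and its principal submatrices are of the same kind \cite{BP}. In particular, it has a unique factorization $A=LU$ with $L$ lower triangular and $U=[u_{ij}]$ unit upper triangular. We write $\mathbf 1$ for the vector of ones.

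We need four lemmas. The first is an inequality of the classical Price--Ostrowski type (cf.\ \cite{Pr,Os,LHL}), and we include its proof for completeness.

\begin{lem}\label{lePrice}
If $A$ is an $SDD$ $M$-matrix, then $0<\tilde P(A)\le\bar P(A)\le\det A$.
\end{lem}

\begin{proof}
Since $l_i(A)<1$, we have $0<\tilde\beta_i\le\bar\beta_i$. For the last inequality, which is trivial in order one, write
\[A=\begin{bmatrix}a_{11}&-b^T\\-c&A'\end{bmatrix},\qquad b,c\ge0,\]
and put $l=l_1(A)$. For $i\ge2$,
\[l\Big(a_{ii}-\sum_{j\ne1,i}|a_{ij}|\Big)\ge\sum_{j\ne i}|a_{ij}|-\sum_{j\ne1,i}|a_{ij}|=|a_{i1}|.\]
Thus $A'(l\mathbf 1)\ge c$, and so $A'^{-1}c\le l\mathbf 1$. Therefore
\[\det A=(a_{11}-b^TA'^{-1}c)\det A'\ge\bar\beta_1(A)\det A'.\]
As $\bar\beta_i(A')=\bar\beta_{i+1}(A)$, induction completes the proof.
\end{proof}

The next inequality is the source of the constant $n^n/n!$.

\begin{lem}\label{lekey}
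Let $0<t_1\le\cdots\le t_m\le t_{m+1}=1$ and $z_1,\ldots,z_m\ge0$. Put
\[\mu=\max_{1\le p\le m+1}\ t_p\prod_{k=p}^m(1+z_k).\]
Then
\begin{equation}\label{key}
\prod_{k=1}^m(1+t_kz_k)\le\mu\prod_{k=1}^m(1+t_{k+1}-t_k).
\end{equation}
\end{lem}

\begin{proof}
Taking $p=m+1$ shows that $\mu\ge1$. Keep $\mu$ and the $t_k$ fixed, and consider the polytope
\[\Omega=\{y\in R^m:\ y_1\ge\cdots\ge y_m\ge0,\ \ y_k\le\log(\mu/t_k)\text{ for all }k\}.\]
With $y_{m+1}=0$, define
\[F(y)=\prod_{k=1}^m\big(1-t_k+t_ke^{y_k-y_{k+1}}\big).\]
The point with coordinates $y_k=\sum_{j\ge k}\log(1+z_j)$ belongs to $\Omega$, and $F$ equals the left side of (\ref{key}) there. Expanding the product shows that $F$ is a nonnegative combination of exponentials of linear functions. Hence $F$ is convex, and it suffices to bound $F(y)$ at a vertex $y$ of $\Omega$.

Let $k_1<\cdots<k_s$ be the indices $k\le m$ with $y_k>y_{k+1}$. Every other index contributes the factor $1$ to $F(y)$. If $s=0$, then $F(y)=1$ and we are done. Suppose that $s\ge1$, and put $k_0=0$ and $k_{s+1}=m+1$. We claim that
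\[y_{k_i}=\log(\mu/t_{k_i}),\qquad i=1,\ldots,s.\]
Indeed, $y$ is constant on the block $k_{i-1}<k\le k_i$. If the claim failed for $i$, then $y_k<\log(\mu/t_{k_i})\le\log(\mu/t_k)$ throughout this block. The whole block could then be shifted slightly in either direction within $\Omega$, which is impossible at a vertex.

For $i<s$ we have $y_{k_i+1}=y_{k_{i+1}}$, so the index $k_i$ contributes the factor $1+t_{k_{i+1}}-t_{k_i}$. Since $y_{k_s+1}=0$, the index $k_s$ contributes
\[\mu+1-t_{k_s}\le\mu(1+t_{k_{s+1}}-t_{k_s}).\]
Consequently,
\[F(y)\le\mu\prod_{i=1}^s(1+t_{k_{i+1}}-t_{k_i})\le\mu\prod_{k=1}^m(1+t_{k+1}-t_k),\]
where the last step uses $1+\sum_k\delta_k\le\prod_k(1+\delta_k)$ for $\delta_k\ge0$.
\end{proof}

Lemma \ref{lekey} allows us to undo one step of Gaussian elimination at a bounded cost.

\begin{lem}\label{leins}
Let $A$ be an $SDD$ $M$-matrix of order $n\ge2$, and let
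\[S=\Big[a_{ij}-\frac{a_{i1}a_{1j}}{a_{11}}\Big]_{i,j=2}^n.\]
Then $S$ is an $SDD$ $M$-matrix. Into any ordering $\tau$ of $\{2,\ldots,n\}$, the index $1$ can be inserted so that the resulting ordering $\sigma$ satisfies
\begin{equation}\label{ins}
a_{11}\tilde P(S_\tau)\le\tilde P(A_\sigma)\prod_{j=2}^n\Big(1+\frac{|a_{1j}|}{a_{11}}\Big).
\end{equation}
A suitable position can be found in $O(n^2)$ operations.
\end{lem}

\begin{proof}
Let $m=n-1$ and $t_{m+1}=1$. For $1\le k\le m$, define
\[x_k=a_{\tau(k)\tau(k)}-|a_{\tau(k)1}|-\sum_{j>k}|a_{\tau(k)\tau(j)}|,\]
\[z_k=\frac{|a_{\tau(k)1}|}{x_k},\qquad t_k=1-\frac1{a_{11}}\sum_{j\ge k}|a_{1\tau(j)}|.\]
Strict dominance gives $x_k>0$ and $0<t_1\le\cdots\le t_{m+1}$. The off-diagonal entries of $S=[s_{ij}]$ are nonpositive, and
\begin{equation}\label{rowsum}
\sum_{j\ge k}s_{\tau(k)\tau(j)}=x_k+|a_{\tau(k)1}|-|a_{\tau(k)1}|(1-t_k)=x_k(1+t_kz_k).
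\end{equation}
Taking $k=1$ and varying $\tau$, we see that all row sums of $S$ are positive. Thus $S$ is an $SDD$ $M$-matrix, and (\ref{rowsum}) gives
\begin{equation}\label{PS}
\tilde P(S_\tau)=\prod_{k=1}^mx_k\cdot\prod_{k=1}^m(1+t_kz_k).
\end{equation}

For $1\le p\le m+1$, let $\sigma_p$ be the ordering obtained by inserting $1$ into $\tau$ at position $p$. In $\tilde P(A_{\sigma_p})$, the index $1$ contributes $a_{11}t_p$. The index $\tau(k)$ contributes $x_k$ if $k<p$, and $x_k(1+z_k)$ if $k\ge p$. Hence
\begin{equation}\label{PA}
\tilde P(A_{\sigma_p})=a_{11}\prod_{k=1}^mx_k\cdot t_p\prod_{k=p}^m(1+z_k).
\end{equation}
Choose $p$ to maximize (\ref{PA}), which takes $O(n^2)$ operations. Since $t_{k+1}-t_k=|a_{1\tau(k)}|/a_{11}$, inequality (\ref{ins}) follows from (\ref{PS}), (\ref{PA}) and Lemma \ref{lekey}.
\end{proof}

The last lemma relates the error bounds to the two products. For a $B$-matrix written as in (\ref{dec}), put
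\[\omega=\sum_{i=1}^n\frac1{\min\{b_{ii},1\}}.\]
Note that $\omega=n$ if every $b_{ii}\ge1$. Any problem LCP$(M,q)$ with a $B$-matrix can be brought to the form $b_{ii}=1$, without changing its solution, by dividing row $i$ of $M$ and of $q$ by $b_{ii}$.

\begin{lem}\label{lesum}
Let $M$ be a $B$-matrix, and let $(\Gamma,P)$ be $(\tilde\Gamma,\tilde P)$ or $(\bar\Gamma,\bar P)$. Then
\[\frac{b_{11}\cdots b_{nn}}{P(B^+)}\le\frac{\Gamma(M)}{n-1}\le\omega\,\frac{b_{11}\cdots b_{nn}}{P(B^+)}.\]
The left inequality remains true if $\Gamma(M)$ is replaced by its last summand.
\end{lem}

\begin{proof}
Write $\beta_i$ for $\tilde\beta_i$ or $\bar\beta_i$, as appropriate. Then
\begin{equation}\label{terms}
\frac{\Gamma(M)}{n-1}=\sum_{i=1}^n\frac{\max\{\beta_i,1\}}{b_{ii}}\,\Pi_i,\qquad \Pi_i=\prod_{j\le i}\frac{b_{jj}}{\beta_j}.
\end{equation}
Because $0<\beta_i\le b_{ii}$, we have $\Pi_i\le\Pi_n$, and the coefficient of $\Pi_i$ is at most $1/\min\{b_{ii},1\}$. Because $\beta_n=b_{nn}$, the coefficient of $\Pi_n$ is at least $1$.
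\end{proof}

We can now prove the converse of Price's inequality.

\begin{thm}\label{main}
Let $A=LU$ be an $SDD$ $M$-matrix of order $n$. In $O(n^3)$ arithmetic operations and comparisons one can compute an ordering $\sigma$ such that
\begin{equation}\label{conv}
\tilde P(A_\sigma)\le\det A\le\tilde P(A_\sigma)\prod_{i<j}(1+|u_{ij}|)\le\frac{n^n}{n!}\,\tilde P(A_\sigma).
\end{equation}
Moreover, for every $n$,
\[\sup_A\ \frac{\det A}{\max_\tau\tilde P(A_\tau)}=\frac{n^n}{n!},\]
whether $A$ ranges over all $SDD$ $M$-matrices of order $n$ or only over the symmetric ones.
\end{thm}

\begin{proof}
The first inequality is Lemma \ref{lePrice}, applied to $A_\sigma$. We prove the second by induction, the case $n=1$ being trivial. Compute an ordering $\tau$ for the Schur complement $S$ recursively, and obtain $\sigma$ from Lemma \ref{leins}. We have $u_{1j}=a_{1j}/a_{11}$, and the upper triangular factor of $S$ is $[u_{ij}]_{i,j\ge2}$. Thus
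\[\det A=a_{11}\det S\le a_{11}\tilde P(S_\tau)\prod_{2\le i<j}(1+|u_{ij}|)
\le\tilde P(A_\sigma)\prod_{i<j}(1+|u_{ij}|).\]
The algorithm performs $n-1$ eliminations and $n-1$ insertions, each costing $O(n^2)$ operations.

The part of row $i$ of $U$ that starts at the diagonal is the first row of an $SDD$ matrix, divided by its diagonal entry. Hence $\sum_{j>i}|u_{ij}|<1$. Applying the arithmetic--geometric mean inequality in each row gives
\[\prod_{i<j}(1+|u_{ij}|)\le\prod_{m=1}^{n-1}\Big(1+\frac1m\Big)^m=\frac{n^n}{n!}.\]

For sharpness, let $n\ge2$ and $0<\rho<1$. Let $K_\rho$ have diagonal entries $1$ and off-diagonal entries $-\rho/(n-1)$. Reordering does not change this matrix. Its eigenvalues are $1-\rho$ and $1+\rho/(n-1)$, the latter with multiplicity $n-1$. Therefore
\begin{equation}\label{K}
\frac{\det K_\rho}{\tilde P(K_\rho)}=(1-\rho)\Big(1+\frac\rho{n-1}\Big)^{n-1}\prod_{j=1}^{n-1}\Big(1-\frac{\rho j}{n-1}\Big)^{-1}.
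\end{equation}
The factor with $j=n-1$ cancels $1-\rho$. As $\rho\to1$, the ratio tends to $n^{n-1}/(n-1)!=n^n/n!$.
\end{proof}

For rational $A$ the algorithm runs in polynomial time, since the entries of all the Schur complements are quotients of minors of $A$. Theorem \ref{main} also has a combinatorial form. An \emph{arborescence} of a digraph on $\{0,1,\ldots,n\}$ is a spanning tree directed towards $0$, and its weight is the product of the weights of its arcs.

\begin{cor}
Every digraph on $\{0,1,\ldots,n\}$ with nonnegative arc weights has an acyclic subgraph whose arborescences carry at least the fraction $n!/n^n$ of the total weight of all arborescences. This fraction is best possible.
\end{cor}

\begin{proof}
Let $w_{ij}$ be the weight of the arc from $i$ to $j$. For $i,j\in N$ with $j\ne i$, put $a_{ij}=-w_{ij}$ and $a_{ii}=w_{i0}+\sum_{k\in N\setminus\{i\}}w_{ik}$. By the matrix-tree theorem (see \cite[Section 2]{PS}), the total weight is $\det A$. Arcs leaving $0$ can be ignored. Every acyclic subgraph is then contained in one of the acyclic subgraphs formed by all arcs pointing backwards in a list $0,\sigma(1),\ldots,\sigma(n)$. In such a subgraph, any choice of one outgoing arc at each $i\in N$ is an arborescence, so the total weight is $\tilde P(A_\sigma)$. Both claims follow from Theorem \ref{main} when all $w_{i0}>0$. The general case follows by continuity.
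\end{proof}

The extremal matrices above are barely dominant. Under stronger dominance the base $e$ decreases, and it can be determined exactly. For $0<\rho<1$, let
\[\gamma(\rho)=e\,(1-\rho)^{(1-\rho)/\rho}.\]
This function increases from $1$ to $e$, since
\begin{equation}\label{gamma}
\log\gamma(\rho)=-\int_0^1\log(1-\rho x)\,dx=\sum_{k\ge1}\frac{\rho^k}{k(k+1)}.
\end{equation}

\begin{thm}\label{thrho}
Let $n\ge2$ and $0<\rho<1$, and let $A$ range over the $SDD$ $M$-matrices of order $n$ with $l_1(A)\le\rho$. Then
\[(1-\rho)\,\gamma(\rho)^{n-1}\le\sup_A\ \frac{\det A}{\max_\tau\tilde P(A_\tau)}\le\gamma(\rho)^n.\]
\end{thm}

\begin{proof}
The function $-\log(1-\rho x)$ is increasing, so its right Riemann sums are at least its integral. Hence the lower bound follows from (\ref{K}) and (\ref{gamma}).

For the upper bound, note that positive row scaling does not change the ratio. So let $A=I-W$, where $W\ge0$ has zero diagonal and row sums at most $\rho$. Consider the Markov chain that moves from $i$ to $j$ with probability $w_{ij}$ and stops with the remaining probability. From any starting point, its number $T$ of moves satisfies $\Pr(T\ge k)\le\rho^k$.

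Fix an ordering $\pi$ and factor $A_\pi=LU$. For $v=\pi(i)$, put $r_v(\pi)=\sum_{j>i}|u_{ij}|$. Partition $A_\pi$, $W_\pi$ and $U$ after the first $i$ rows and columns. The resulting blocks satisfy
\[U_{11}^{-1}U_{12}=A_{11}^{-1}A_{12}=-\sum_{k\ge0}W_{11}^kW_{12}.\]
The last row of $U_{11}^{-1}$ is $(0,\ldots,0,1)$, so $r_v(\pi)$ is the last entry of $\sum_kW_{11}^kW_{12}\mathbf 1$. This is the probability that the chain started at $v$ ever visits an index that comes after $v$ in $\pi$.

Now take $\pi$ uniformly at random, independently of the chain. A trajectory with $T$ moves visits at most $T+1$ indices. Given the trajectory, the probability that $v$ is not the last of them in $\pi$ is therefore at most
\[\frac T{T+1}=\sum_{k=1}^T\frac1{k(k+1)}.\]
By (\ref{gamma}), the mean of $r_v(\pi)$ is at most $\log\gamma(\rho)$. Thus some $\pi$ satisfies $\sum_vr_v(\pi)\le n\log\gamma(\rho)$. For this $\pi$ we have $\prod_{i<j}(1+|u_{ij}|)\le\gamma(\rho)^n$, and it remains to apply (\ref{conv}) to $A_\pi$.
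\end{proof}

We return to the error bounds. Their best values are governed by the ratio
\[H=\frac{b_{11}\cdots b_{nn}}{\det B^+},\]
which does not depend on the ordering.

\begin{thm}\label{thLCP}
Let $M$ be a $B$-matrix written as in (\ref{dec}), and let $\sigma$ be the ordering computed from $B^+$ in Theorem \ref{main}. Then
\begin{equation}\label{LCP}
(n-1)H\le\min_\tau\bar\Gamma(M_\tau)\le\min_\tau\tilde\Gamma(M_\tau)\le\tilde\Gamma(M_\sigma)\le\omega\,\frac{n^n}{n!}\,(n-1)H.
\end{equation}
The single ordering $\sigma$ is within a factor $\omega n^n/n!$ of optimal for $\tilde\Gamma$, for $\bar\Gamma$, and for the bounds of \cite{LL1} and \cite{GL}. If $l_1(B^+)\le\rho$ with $0<\rho<1$, then also
\[\min_\tau\tilde\Gamma(M_\tau)\le\omega\,\gamma(\rho)^n(n-1)H.\]
\end{thm}

\begin{proof}
The decomposition (\ref{dec}) of $M_\tau$ is $B^+_\tau+C_\tau$, and $\omega$ is unchanged by reordering. By Lemmas \ref{lePrice} and \ref{lesum}, the last summand of $\bar\Gamma(M_\tau)$ is at least $(n-1)H$. Each of the four bounds for $M_\tau$ lies between this summand and $\tilde\Gamma(M_\tau)$. Lemma \ref{lesum} and Theorem \ref{main} give the last inequality of (\ref{LCP}), and hence the claim about $\sigma$. Using Theorem \ref{thrho} in place of Theorem \ref{main} gives the final assertion.
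\end{proof}

\begin{rmk}\label{rm1}
The gap in (\ref{LCP}) has to be exponential. For $M=K_\rho$ we have $B^+=M$ and $\omega=n$. By Lemma \ref{lesum}, the ratio of $\min_\tau\tilde\Gamma(M_\tau)$ to $(n-1)H$ is at least (\ref{K}), which tends to $n^n/n!$ as $\rho\to1$. So for $\tilde\Gamma$ the constant is optimal up to the factor $n$. For $\bar\Gamma$, we have $\bar\beta_i(K_\rho)=1-\rho^2(n-i)^2/(n-1)^2$, and the corresponding limit is
\[\lim_{\rho\to1}\frac{\det K_\rho}{\bar P(K_\rho)}=\frac{n^{n-1}(n-1)^{n-1}}{(2n-2)!}=\Big(\frac{e^2}4\Big)^{n+o(n)}.\]
\end{rmk}

Another algorithm might still come much closer to the best ordering. The next theorem limits this possibility. We say that $\Gamma\in\{\tilde\Gamma,\bar\Gamma\}$ is \emph{approximable within} $R(n)$ if a polynomial-time algorithm, given a rational $B$-matrix of order $n$, finds $\sigma$ with $\Gamma(M_\sigma)\le R(n)\min_\tau\Gamma(M_\tau)$.

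We use two known results on the maximum acyclic subgraph problem. For a loopless digraph $G$, with parallel arcs allowed, let $\phi(G)$ be the minimum over all vertex orderings of the fraction of arcs whose tail precedes their head. There are constants $0<\alpha<\alpha'<1$ for which it is NP-hard to distinguish
\begin{equation}\label{gap}
\phi(G)\le\alpha\qquad\text{from}\qquad\phi(G)\ge\alpha';
\end{equation}
see \cite{AMW}. Under the Unique Games Conjecture one can take $\alpha=\varepsilon$ and $\alpha'=\frac12-\varepsilon$ for any small $\varepsilon>0$ \cite{GHMRC}. (Weighted instances become multigraphs on rounding the weights, with an arbitrarily small change in $\phi$.) A proof of that conjecture has been announced in \cite{UG}; we keep it as an explicit hypothesis.

\begin{thm}\label{thhard}
Suppose that ${\rm P}\ne{\rm NP}$.
\begin{itemize}
\item[\rm(i)] For some $c>1$, neither $\tilde\Gamma$ nor $\bar\Gamma$ is approximable within $c^n$, even if $M=B^+$ has unit diagonal.
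\item[\rm(ii)] Under the Unique Games Conjecture, {\rm(i)} holds with every $1<c<2$ for $\tilde\Gamma$, and with every $1<c<\sqrt2$ for $\bar\Gamma$.
\item[\rm(iii)] If the diagonal is unrestricted, neither bound is approximable within $2^{n^k}$, for any fixed positive integer $k$.
\end{itemize}
\end{thm}

\begin{proof}
We prove (i) and (ii) together. Fix a rational $\rho\in(0,1)$ such that
\[\theta=\frac{(1-\rho)^\alpha}{1-\rho\alpha'}>1.\]
Any small $\rho$ will do, because $\log\theta=(\alpha'-\alpha)\rho+O(\rho^2)$. In case (ii), take $\rho=1-\varepsilon$, so that $\theta\to2$ as $\varepsilon\to0$. We show that $c<\theta$ is impossible for $\tilde\Gamma$, and that $c<\sqrt\theta$ is impossible for $\bar\Gamma$.

Let $G=(V,E)$ be an instance of (\ref{gap}) with $m$ arcs. We may assume that $m$ is large. Let $E_v$ be the set of arcs with tail $v$, and let $g_{uv}$ be the number of arcs from $u$ to $v$. Define a matrix $W$, indexed by $E$, by
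\[w_{fh}=\frac{g_{uv}}{|E_u|\,|E_v|},\qquad f\in E_u,\ h\in E_v.\]
It has zero diagonal and row sums at most $1$. Hence $A=I-\rho W$ is an $SDD$ $M$-matrix with unit diagonal. For an ordering $\sigma$ of $E$, let $y_f\in[0,1]$ be the sum of $w_{fh}$ over all $h$ after $f$. Then $\tilde P(A_\sigma)=\prod_f(1-\rho y_f)$.

If $\phi(G)\le\alpha$, list the sets $E_v$ according to an optimal ordering of $V$. Then $\sum_fy_f\le\alpha m$. Since $1-\rho y\ge(1-\rho)^y$ on $[0,1]$, we obtain
\begin{equation}\label{yes}
\max_\sigma\tilde P(A_\sigma)\ge(1-\rho)^{\alpha m}.
\end{equation}

If $\phi(G)\ge\alpha'$, take any $\sigma$, and choose independently a uniformly random representative of each nonempty $E_v$. Order $V$ by placing the vertices with $E_v=\emptyset$ first and the others in the order of their representatives. The expected number of arcs whose tail precedes their head is $\sum_fy_f$. Hence $\sum_fy_f\ge\alpha'm$, and the arithmetic--geometric mean inequality gives
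\begin{equation}\label{no}
\max_\sigma\tilde P(A_\sigma)\le(1-\rho\alpha')^m.
\end{equation}
The right sides of (\ref{yes}) and (\ref{no}) have ratio $\theta^m$. By Lemma \ref{lesum}, an ordering within $c^m$ of optimal for $\tilde\Gamma$ is within $mc^m$ of optimal for $\tilde P$. For $c<\theta$, such an ordering decides (\ref{gap}).

For $\bar\Gamma$, put $\delta=\frac12(1-\rho)^m$ and consider the $SDD$ $M$-matrix
\[A'=\begin{bmatrix}A&0\\-(1-\delta)I&I\end{bmatrix}\]
of order $2m$. Write $f'$ for the new index paired with $f\in E$. Placing all new indices last shows that $\max_\tau\bar P(A'_\tau)\ge\max_\sigma\tilde P(A_\sigma)$, so the lower bound in (\ref{yes}) carries over.

Suppose that $\phi(G)\ge\alpha'$, and take any ordering $\tau$ for $A'$. All factors of $\bar P(A'_\tau)$ are at most $1$. If $i$ is the position of the earlier of $f$ and $f'$, then $l_i(A'_\tau)\ge1-\delta$. So if some $f'$ precedes $f$, its factor is at most $1-(1-\delta)^2\le2\delta$. Otherwise, the factor of each $f\in E$ is at most $1-(1-\delta)\rho y_f$, where $y_f$ refers to the ordering induced on $E$. In both cases, for large $m$,
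\[\bar P(A'_\tau)\le\max\{2\delta,\ (1-\rho\alpha'+\delta)^m\}\le2(1-\rho\alpha')^m.\]
The gap is thus at least $\theta^m/2$. This exceeds $2mc^{2m}$ when $c<\sqrt\theta$ and $m$ is large, and Lemma \ref{lesum} applies as before.

For (iii), take an undirected graph with $p$ vertices and at least one edge. Let $\nu$ be the size of its smallest vertex cover, which is NP-hard to compute. Use two indices $v,v'$ for each vertex and one index for each edge, $n$ indices in all. Put $\varepsilon=2^{-n^k-4n}$ and $\delta=\varepsilon^p$. The nonzero entries of $M=B^+$ are
\[m_{vv}=m_{v'v'}=1,\qquad m_{vv'}=m_{v'v}=-(1-\varepsilon),\]
\[m_{ff}=\delta,\qquad m_{fu}=m_{fv}=-\tfrac12\delta(1-\delta)\quad\text{for each edge }f=uv.\]
Since $b_{ii}\le1$, the $i$th summand in (\ref{terms}) is $\Pi_i/b_{ii}$. In any ordering, the factor $b_{jj}/\tilde\beta_j$ equals $1/\varepsilon$ for the earlier of $v,v'$, and $1$ for the later. For an edge it equals $1/\delta$ if the edge precedes both its ends, and is at most $2$ otherwise.

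If a smallest cover is listed first and the edges next, then every summand is at most $2^n\varepsilon^{-\nu-p}$. Conversely, take any ordering, and let $i$ be the position of the last edge. Either the vertices before position $i$ form a cover, or some edge precedes both its ends. In each case $\Pi_i\ge\varepsilon^{-\nu}$, so the $i$th summand is at least $\varepsilon^{-\nu-p}$.

Finally, $l_i\ge\sum_{j>i}|b_{ij}|/b_{ii}$ implies $\bar\beta_i\le2\tilde\beta_i$, and so $2^{-n}\tilde\Gamma\le\bar\Gamma\le\tilde\Gamma$. Both bounds therefore satisfy
\[2^{-n}\varepsilon^{-\nu-p}\le\frac{\min_\tau\Gamma(M_\tau)}{n-1}\le n2^n\varepsilon^{-\nu-p}.\]
Since $n2^{2n+n^k}<1/\varepsilon$, an approximation within $2^{n^k}$ determines $\nu$.
\end{proof}

Part (iii) shows that the guarantee in Theorem \ref{thLCP} must depend on the diagonal, as it does through $\omega$. We end with one example in which reordering is decisive and one in which it cannot help.

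\begin{example}\label{ex1}
The matrices $M_k$, $k\ge1$, tested in \cite{LL1,LGY,GL} have
\[B^+=\begin{bmatrix}1&0&-0.1&0\\-0.8&1&0&-0.1\\0&-s&1&-0.1\\-0.8&-0.1&0&1\end{bmatrix},\qquad s=0.9-\frac1{10(k+1)}.\]
Theorem \ref{thGP} gives $30(k+1)$, whereas $\tilde\Gamma(M_k)\approx15.2675$ for all $k$. This advantage depends on the numbering. For $\tau=(3,1,2,4)$ we have $\bar\beta_1=1-(s+0.1)^2\le1/(5(k+1))$. Each of the four summands of $\bar\Gamma$ is at least $3/\bar\beta_1$, and so
\[\bar\Gamma((M_k)_\tau)\ge60(k+1).\]
Started from this bad ordering, the algorithm of Theorem \ref{main} eliminates the indices $3,1,2$ in turn. It then builds the lists $(4)$, $(2,4)$, $(1,2,4)$ and $\sigma=(1,2,4,3)$. For $\sigma$ the numbers $\tilde\beta_i$ are $0.9,\,0.9,\,1,\,1$. Hence, for every $k$,
\[\kappa(M_k)\le\bar\Gamma((M_k)_\sigma)\le\tilde\Gamma((M_k)_\sigma)=\frac{130}9\approx14.4444.\]
\end{example}

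\begin{example}
Let $n$ be even, and let $M=B^+$ be the direct sum of $n/2$ copies of
\[\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix}.\]
Theorem \ref{thGP} gives $\kappa(M)\le2(n-1)$. Here $H=(4/3)^{n/2}$. By Theorem \ref{thLCP} and its proof, all four bounds of \cite{LL1,LL2,LGY,GL} are at least $(n-1)(4/3)^{n/2}$ in every ordering. More generally, no ordering makes them competitive with Theorem \ref{thGP} when $H\min\{\beta,1\}>1$. When $H\min\{\beta,1\}<n!/(\omega n^n)$, the computed ordering makes all four of them better.
\end{example}

\section{Conclusions}

After a suitable reordering, Price's product captures at least $n!/n^n$ of the determinant of an $SDD$ $M$-matrix, and this fraction is optimal. For a $B$-matrix whose part $B^+$ has unit diagonal, the best value of each of the error bounds in \cite{LL1,LL2,LGY,GL} therefore lies between $(n-1)/\det B^+$ and $n^{n+1}/n!$ times that number. An ordering in this range can be found in cubic time, and no polynomial-time algorithm approximates the best value of $\tilde\Gamma$ or $\bar\Gamma$ within a subexponential factor unless P${}={}$NP.

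Two constants remain undetermined. The optimal exponential base in the comparison of $\max_\tau\bar P(A_\tau)$ with $\det A$ lies between $e^2/4$ and $e$, by Remark \ref{rm1}. Under the hypotheses of Theorem \ref{thhard}(ii), the best base achievable in polynomial time for $\tilde\Gamma$ lies between $2$ and $e$.

\end{document}
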